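# On the Number of Spiking Neurons Needed for Almost All Boolean Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A spiking neuron differs from a threshold gate in having transmission delays. We determine how many neurons this saves on a typical Boolean function of $n$ variables. We consider feedforward networks with rectangular pulses, one reference input, at most one connection per pair of neurons, and at most one spike per neuron. With arbitrary delays and depth, $1.82\cdot 2^{n/3}$ neurons suffice for every function when $n$ is large, and almost all functions need $1.55\cdot 2^{n/3}$. Threshold circuits with arbitrary weights and depth need $\Theta(2^{n/2}/\sqrt n)$ gates. Hence simulating $s$ spiking neurons with only $O(\log s)$ inputs can take $\Omega(s^{3/2}/\sqrt{\log s})$ threshold gates. The full saving requires very precise delays: with $B$ bits per delay, the number of neurons needed is $\Theta(2^{n/3}+\sqrt{2^n/(n+B)})$. We also show that almost all functions are conjunctions of $\Theta(2^n/(n\log n))$ spiking neurons, and of no fewer, if each neuron may have $O(n)$ reference inputs. Here $O(\log n)$ bits per parameter suffice, while threshold gates need $\Omega(2^n/n)$.

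## 1 Introduction

The theory of spiking neurons is motivated by the expectation that timing makes neural computation cheaper. In the Boolean domain, the evidence has come mainly from single neurons. Maass [9] found a function of $n$ variables that one spiking neuron computes but that requires $\Omega(n/\log n)$ gates in a threshold circuit. Schmitt [13] proved that simulating one spiking neuron by a disjunction takes $\Theta(n)$ threshold gates in the worst case, and that no sigma-pi unit of fixed degree can replace it.

These results concern specially chosen functions, and the bounds never exceed the number of inputs. They leave open whether a large network gains anything from timing, and whether it does so on a typical function. There is reason for doubt. As Schmitt points out, a spiking neuron and a threshold gate both compute $2^{(1+o(1))n^2}$ Boolean functions.

We show that in networks, timing changes the exponent. Almost all functions require $\Theta(2^{n/2}/\sqrt n)$ threshold gates, but only $\Theta(2^{n/3})$ spiking neurons of the type studied in [9, 13]. The constants in our upper and lower bounds differ by less than 17 percent. The upper bound is attained by one fixed feedforward network with weights $\pm1$, in which only the delays depend on the function. This network is deep, and its delays have $O(2^{n/3})$ bits. We therefore also determine the size needed at every smaller precision. In a wide range of precisions we obtain the exact leading constant.

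Section 2 defines the model and discusses earlier work. Section 3 contains the results on networks. In Section 4 we consider a single layer of spiking neurons followed by a conjunction, where logarithmic precision already gives an unbounded saving. Section 5 has concluding remarks.

## 2 Basic concepts and related work

Logarithms are to base 2, and $N=2^n$. A statement holds for *almost all* functions if its probability tends to 1 for a uniformly random $f:\{0,1\}^n\to\{0,1\}$. We write $x+e_i$ for $x$ with its $i$-th bit flipped. Throughout, $n$ is sufficiently large.

We use the spiking neuron of type A from [9]. A neuron $v$ has a *threshold* $\theta>0$. A connection from $u$ to $v$ has a real *weight* $w$ and a *delay* $d\ge0$. If $u$ fires at time $T$, the connection adds a pulse of height $w$ to the potential of $v$ during $[T+d,T+d+1)$. The neuron $v$ fires once, at the first time its potential is at least $\theta$, and is silent if there is no such time. A firing time is always an endpoint of an incoming pulse.

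A *network of size* $s$ consists of neurons $v_1,\dots,v_s$, together with $n$ inputs and one *reference input*. Input $i$ fires at time 0 if $x_i=1$ and is silent otherwise. The reference input always fires at time 0. Each neuron has at most one connection from each input and from each earlier neuron. The output is 1 if and only if $v_s$ fires. We denote by $S(f)$ the least size of a network computing $f$.

A network has *precision* $B$ if, for some $\gamma>0$, all its delays lie in $\{0,\gamma,\dots,(2^B-1)\gamma\}$. The weights remain arbitrary. Let $S_B(f)$ be the least size of a network of precision $B$ computing $f$. At precision 0 all delays vanish, and each neuron is a threshold gate whose bias is supplied by the reference input. Thus $S_0(f)$ is the least number of gates in a threshold circuit for $f$.

Nechiporuk [11] proved that $S_0(f)=\Omega(\sqrt{2^n/n})$ for almost all $f$. Lupanov [7] proved that $S_0(f)=O(\sqrt{2^n/n})$ for all $f$, and we use this result for small $B$. The lower bound for Maass's function, which is the complement of set disjointness, has since been raised to $\Omega(n)$ by communication complexity [2, 14]. We know of no earlier Boolean separation of feedforward spiking networks from unrestricted threshold circuits in which the number of gates is superlinear in the number of neurons plus inputs. Recurrent networks with unboundedly many spikes are a different matter, since a fixed one can simulate a Turing machine [8].

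The closest earlier result is due to Maass and Schmitt [10]. They showed that, for real-valued input times, the VC-dimension of a network can be quadratic in the number of its delays. Their method, like that of Koiran and Sontag [5], stores many bits in one real parameter and extracts them one at a time. Bit extraction has also been used for piecewise linear networks [1, 15] and, recently, for counting causal pieces of spiking networks [4]. A quadratic bound alone does not separate the numbers of neurons and gates, since $s$ threshold gates already have about $s^2/2$ weights. We combine bit extraction with the classical addressing of a table by rows and columns [7, 11]. Our construction spends only $1+o(1)$ neurons per extracted bit, and it uses the same neurons for addressing and for extraction. The lower bound refines the parameter counting of [1, 10].

We use the standard fact that $H$ affine forms on $\mathbb R^W$ have at most
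$$\sum_{i\le W}2^i\binom Hi\le(2H+1)^W \tag{1}$$
different sign vectors in $\{-,0,+\}^H$.

## 3 On the size of networks

The idea of the upper bound is that an input names three neurons: a row, a column and a target. The delay from the row to the column stores many values of $f$ as binary digits. The neurons after the column read these digits, and each fires exactly when its digit is 1. The output reports whether the target has fired. There are about $s^3/6$ triples of neurons, and nearly all of them can be used.

**Lemma 1** *Let $K\le L$ be powers of two, and let $\ell_1,\dots,\ell_Q\in\{K,L\}$. Let $\mathcal T$ be a set of triples $q_1<q_2<q_3$ with $\ell_{q_1}=\ell_{q_2}=L$ and $\ell_{q_3}=K$. Suppose that $R$ different indices occur as third entries and that*
$$L^2K\le 2^n\le|\mathcal T|\,L^2K .$$
*Then every Boolean function on $n$ variables is computed by a network of size $\sum_q\ell_q+O(L+Q^3)$ and precision $RK+O(\log(QL))$. All weights are $\pm1$, and only the delays depend on the function.*

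**Proof.** *Addresses.* For each $q$ take a *strip* of $\ell_q$ neurons $v(q,1),\dots,v(q,\ell_q)$. Split the input $x$ into numbers $p_1,p_2\in\{1,\dots,L\}$, a number $p_3\in\{1,\dots,K\}$, and a string $z$ of the remaining bits. Fix an injection $z\mapsto(q_1,q_2,q_3)\in\mathcal T$. The input then names the *row* $v(q_1,p_1)$, the *column* $v(q_2,p_2)$ and the *target* $v(q_3,p_3)$. Different inputs name different triples.

Call a strip a *digit strip* if its index occurs as a third entry in $\mathcal T$. Number the neurons of the digit strips in order by $k=1,\dots,RK$, and put $\eta_k=2^{-k-1}$. Let $u$ and $v$ lie in different strips, with $u$ earlier. Define $f(u,v,k)=f(x)$ if some $x$ names $u$, $v$ and digit neuron $k$, and $f(u,v,k)=0$ otherwise. Set
$$X(u,v)=\eta_{RK+1}+\sum_{k=1}^{RK}f(u,v,k)\,\eta_k\ \in(0,1/2).$$

*Control neurons.* With zero delays and weights $\pm1$, one neuron can test whether given input bits have given values, and one neuron can compute a disjunction. We use one neuron for each value of $z$, one neuron that always fires, and one neuron for each of the conditions
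$$[p_1=p],\ [p_2=p],\ [p_3=p],\ [q_1=q],\ [q_2=q],\ [q_3=q],\ [q_2<q].$$
Each fires at time 0 if its condition holds and is silent otherwise. There are $O(L+Q^3)$ of them.

*Windows.* After strip $q$ insert two *relay* neurons $g_q$ and $g'_q$. Give the $i$-th neuron $v$ in the resulting sequence of strip and relay neurons the nominal time $t_v=10i$ and the threshold 2.

A *window with offset* $o$ at $v$ is made by two connections of weight 1 and delays $t_v-o-1$ and $t_v-o-1/2$. Their sources are control neurons or the reference input. If both sources fire, the window is *open*, and the two pulses overlap exactly in $[t_v-o-1/2,\ t_v-o)$. We install the following windows.

- The neuron $v(q,p)$ has a window with offset 6 and sources $[q_1=q]$ and $[p_1=p]$.
- It has a window with offset 2 and sources $[q_2=q]$ and $[p_2=p]$.
- If it lies in a digit strip, it has a window with offset 0, whose sources are $[q_2<q]$ and the reference input.
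- Each relay has a window with offset 0 that is always open.

Pulses belonging to different windows of a neuron do not overlap. On any input, each neuron $v$ has at most one open window, and we call its offset $o_v$. All other connections into these neurons will have weight $-1$. Hence $v$ can fire only in its open window, that is, at a time $t_v-o_v-r_v$ with $0<r_v\le1/2$. We call $r_v$ the *lead* of $v$.

*Inhibition.* Let $\sigma\in\{0,2,4\}$ and $0\le c<1/2$. A connection of *type* $(\sigma,c)$ from $u$ to a later neuron $v$ has weight $-1$ and delay $t_v-t_u+\sigma-1+c$. Suppose that $u$ fires and $v$ has an open window. The pulse then ends at time
$$(t_v-o_v)+(\sigma-o_u+o_v)-(r_u-c),\qquad\text{where } -1/2<r_u-c\le1/2 .$$
The middle term is an even integer. If it is nonzero, the pulse misses the window. If it is zero, that is, if $o_u-o_v=\sigma$, we call the connection *effective*. In that case the pulse begins before the window and ends at time $t_v-o_v-(r_u-c)$. Consequently, a neuron $v$ with an open window fires if and only if
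$$\min\big(\{1/2\}\cup\{r_u-c:\text{ the connection from }u\text{ is effective}\}\big) \tag{2}$$
is positive, and this number is then its lead.

We install the following inhibitory connections.

(a) From each strip neuron $u$ to each neuron $v$ of a later strip, of type $(4,\ 1/2-X(u,v))$.

(b) From each neuron of strip $q$ to $g'_q$, of type $(2,0)$, and to $g_q$, of type $(0,0)$.

(c) To digit neuron $k$, from all earlier neurons of its own strip and from all earlier relays, of type $(0,\eta_k)$.

No pair of neurons is connected twice, and only (a) depends on $f$.

*The computation.* Fix an input with row $u^*$ and column $v^*$. Write $X=X(u^*,v^*)$ and $f_k=f(u^*,v^*,k)$. Only $u^*$ has offset 6, and only $v^*$ has offset 2. The neurons with offset 0 are the relays and the digit neurons in strips after $q_2$. All other strip neurons are silent.

The row has no effective incoming connection, so its lead is $1/2$. The only effective connection of kind (a) goes from $u^*$ to $v^*$, and no other connection into $v^*$ is effective. Thus $v^*$ has lead $X$, and so does $g'_{q_2}$. Every other $g'_q$ has lead $1/2$. The lead of $g_q$ is the least lead among the neurons of strip $q$ that fire with offset 0, or $1/2$ if there are none.

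Let $k_0$ be the first digit neuron after strip $q_2$, and put
$$X_k=\eta_{RK+1}+\sum_{l=k}^{RK}f_l\eta_l .$$
Since $f_l=0$ for $l<k_0$, we have $X_{k_0}=X$. For $k\ge k_0$, the least lead among the effective predecessors of digit neuron $k$ is the minimum of $X$ and the leads of those digit neurons $k_0,\dots,k-1$ that fire. We claim that this minimum is $X_k$.

The claim holds for $k_0$. Assume it for $k$. Then (2) equals $X_k-\eta_k$. Since $0<X_{k+1}<\eta_k$, neuron $k$ fires if and only if $f_k=1$. If it fires, its lead is $X_{k+1}<X_k$. If it does not, then $X_{k+1}=X_k$. This proves the claim. In particular, the target fires if and only if $f(x)=1$.

*The output.* We use coincidence detectors as in [9]. Suppose we are given disjoint pairs $(u_i,u'_i)$ and numbers $\delta_i\in[0,T]$. Each $u_i$ fires within $[0,T]$ if at all, and each $u'_i$ is a control neuron. Connect $u_i$ and $u'_i$ to a new neuron of threshold 2, with weights 1 and delays $i(T+1)$ and $i(T+1)+\delta_i$ respectively. Pulses from different pairs never overlap. So the new neuron fires if and only if the two pulses of some pair overlap. We take $T$ to be an integer.

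For $p\le K$, let $h_p$ be such a detector for the pairs $(v(q,p),[q_3=q])$, where $q$ ranges over the digit strips and $\delta_q=t_{v(q,p)}$. It fires if and only if $v(q_3,p)$ does. The control pulse is the later one, so $h_p$ fires at an integer time $\tau(q_3,p)$ that depends only on $q_3$ and $p$.

For each digit strip $q$, let $h'_q$ be a detector for the pairs $(h_p,[p_3=p])$ with $\delta_p=\tau(q,p)$. If $h_{p_3}$ is silent, then all $h'_q$ are silent. If it fires, then $h'_{q_3}$ fires. The output neuron has threshold 1 and a connection of weight 1 from each $h'_q$. It computes $f$.

The relays and the output stage use $O(Q+K)$ neurons. All delays are multiples of $2^{-RK-2}$ and are bounded by $O(Q^2L^2)$. This gives the stated size and precision. □

**Theorem 2** *Every Boolean function $f$ on $n$ variables satisfies the following bounds.*

*(a) $S(f)\le(6^{1/3}+o(1))\,2^{n/3}$. This is achieved with weights $\pm1$ and precision $O(2^{n/3})$, by a network in which only the delays depend on $f$.*

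*(b) $S_B(f)=O\big(2^{n/3}+\sqrt{2^n/(n+B)}\big)$, uniformly in $B\ge0$.*

*(c) If $B/n\to\infty$ and $B=o(2^{n/3})$, then $S_B(f)\le(1+o(1))\sqrt{2^{n+1}/B}$.*

**Proof.** For (a), let $K=L$ be the largest power of two not exceeding $2^{n/3}/n$. Let $Q$ be minimal with $\binom Q3L^3\ge2^n$, and let $\mathcal T$ consist of all triples. Then $Q=\Theta(n)$ and $QL=(1+o(1))(6\cdot2^n)^{1/3}$. Also $L+Q^3=o(2^{n/3})$. Lemma 1 gives the result.

For (b) and (c), fix $C\ge1$ such that the precision in Lemma 1 is at most $RK+Cn$ whenever $QL\le2^n$. Assume first that $2Cn\le B\le2^{n/3}$. Let $K$ and $L$ be the largest powers of two not exceeding $B/n$ and $\sqrt{2^n/B}/n$ respectively. Then $K\le L$ and $L^2K\le2^n$. Put $R=\lfloor(B-Cn)/K\rfloor$, so that
$$R\le2n\qquad\text{and}\qquad B-Cn\ge RK\ge B-Cn-B/n\ge B/3 .$$
Let $P$ be minimal with $\binom P2RL^2K\ge2^n$. Then $P=\Theta(n)$. Take $P$ strips of size $L$, followed by $R$ strips of size $K$. Let $\mathcal T$ consist of all triples with $q_1<q_2\le P<q_3$. Lemma 1 yields a network of precision $B$ and size
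$$PL+RK+O(L+n^3)\le(1+o(1))\sqrt{2^{n+1}/(RK)}+B .$$
We have $B\le\sqrt{2^n/B}$, which proves (b) in this range. Under the assumptions of (c), we have $RK=(1-o(1))B$ and $B=o(\sqrt{2^n/B})$, which proves (c).

For $B>2^{n/3}$, statement (b) follows from the case $B=\lfloor2^{n/3}\rfloor$. For $B<2Cn$, it follows from $S_B(f)\le S_0(f)$ and Lupanov's theorem. □

We turn to the lower bounds. A delay is a real number, but the network uses it only in comparisons between the lengths of two paths. Once the common part of the paths is cancelled, each neuron lies on the first path, on the second, or on neither. This is the source of the constant $\log3$ below.

**Lemma 3** *Let $n^3\le s\le2^n$. The logarithm of the number of Boolean functions on $n$ variables computed by networks of size at most $s$ is at most*

*(a) $\big(\tfrac16\log3+o(1)\big)s^3$ for arbitrary delays,*

*(b) $\big(\tfrac12+o(1)\big)Bs^2+O(ns^2)$ for precision $B$.*

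**Proof.** By adding silent neurons and connections of weight and delay 0, we may assume that the size is $s$ and that all possible connections are present. The first $j$ neurons then have $W_j=nj+j(j+1)/2$ incoming connections.

If $v_j$ fires on input $x$, its firing time has the form $T_u+d+\varepsilon$. Here $u$ is a predecessor that fires at time $T_u$, the number $d$ is the delay from $u$, and $\varepsilon\in\{0,1\}$. Call $(u,\varepsilon)$ the *trigger* of $v_j$, breaking ties by a fixed rule. The *$j$-trace* of a network lists, for each input and each of $v_1,\dots,v_j$, whether the neuron fires and with which trigger. The $s$-trace determines the function computed. Moreover, the $j$-trace expresses each firing time of $v_1,\dots,v_j$ as the sum of the delays along a known path plus a known integer.

*The weights.* Suppose we know the $(j-1)$-trace. Suppose we also know, for each input, the order of the endpoints of the pulses arriving at $v_j$, including ties. The potential at each endpoint is then the sum of a known set of weights. So the $j$-trace is determined by the signs of at most $2(n+s)N$ linear forms in the weights and the threshold of $v_j$. By (1), there are at most $2^{O(ns)}$ possibilities. Over all neurons, these choices contribute a factor $2^{O(ns^2)}$. It remains to account for the orders of the endpoints.

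*Proof of (b).* Fix the integer multiplier of $\gamma$ in every delay. There are $2^{BW_s}$ ways to do so. Given the $(j-1)$-trace, the difference of two endpoints at $v_j$ is a known form $k\gamma+l$, with integers $|k|\le s2^B$ and $|l|\le s$. As $\gamma$ varies, all these forms together have $O(s^22^B)$ sign vectors. Fixing one of them determines all orders. Since $W_s=(\frac12+o(1))s^2$, statement (b) follows.

*Proof of (a).* Divide the neurons into consecutive blocks of $\Delta=\lceil\sqrt s\rceil$ neurons, the last block possibly being smaller. Consider a block $v_{i+1},\dots,v_{i'}$, and fix the $i$-trace. We describe a family of affine forms in the first $W_{i'}$ delays that contains every difference of endpoints that can occur in this block.

Take an input $x$, a neuron $v_j$ in the block, and two endpoints of pulses from different predecessors $u$ and $u'$. (The two endpoints of one pulse are always in the same order.) Follow the triggers backwards from $u$ and from $u'$. If the two chains meet inside the block, stop both at their first common neuron. Otherwise stop each at its first member outside the block. Call the stopping points the *roots*.

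The members of the two chains other than the roots form two disjoint subsets of the block. Each subset, together with its root, determines a path to $v_j$, because indices increase along a path. The difference of the two endpoints is the sum of three terms:

- the difference of the firing times of the roots, which is zero or is a form determined by $x$ and the $i$-trace;
- the difference of the total delays along the two paths;
- an integer of absolute value at most $\Delta$.

There are at most $3^\Delta$ choices for the two subsets. There are $2^{O(n)}$ choices for $x$, $j$, the roots and the integer. By (1), the resulting family of forms has at most
$$2^{W_{i'}(\Delta\log3+O(n))}$$
sign vectors. Given such a vector, the $(j-1)$-trace determines all orders at $v_j$, for every $v_j$ in the block.

We multiply these bounds over all blocks and include the factor for the weights. Since $n=o(\Delta)$, the logarithm of the number of $s$-traces is at most
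$$(\log3+o(1))\sum_{\text{blocks}}\Delta W_{i'}+O(ns^2)=\big(\tfrac16\log3+o(1)\big)s^3 .\qquad□$$

**Theorem 4** *Let $B=B(n)\ge0$. Almost all Boolean functions $f$ on $n$ variables satisfy the following bounds.*

*(a) $S(f)\ge\big((6/\log3)^{1/3}-o(1)\big)2^{n/3}$.*

*(b) $S_B(f)=\Omega\big(2^{n/3}+\sqrt{2^n/(n+B)}\big)$.*

*(c) If $B/n\to\infty$ and $B=o(2^{n/3})$, then $S_B(f)\ge(1-o(1))\sqrt{2^{n+1}/B}$.*

**Proof.** Fix $\epsilon\in(0,1)$. Apply Lemma 3(a) with $s=\lfloor(1-\epsilon)(6N/\log3)^{1/3}\rfloor$. It shows that at most $2^{(1-\epsilon)N}$ of the $2^N$ functions have size at most $s$. This proves (a). Statement (c) follows in the same way from Lemma 3(b) with $s=\lfloor(1-\epsilon)\sqrt{2N/B}\rfloor$.

For (b), the term $2^{n/3}$ comes from (a), and it dominates if $B>2^{n/3}$. For smaller $B$, apply Lemma 3(b) with $s=\lfloor c\sqrt{N/(n+B)}\rfloor$ and a small constant $c>0$. In each case $n^3\le s\le2^n$. □

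We have $(6/\log3)^{1/3}=1.558\ldots$ and $6^{1/3}=1.817\ldots$. Theorems 2 and 4 therefore give the following.

**Corollary 5** *Let $B=B(n)\ge0$. Almost all Boolean functions $f$ on $n$ variables satisfy*
$$1.55\cdot2^{n/3}\le S(f)\le1.82\cdot2^{n/3}\qquad\text{and}\qquad S_B(f)=\Theta\Big(2^{n/3}+\sqrt{2^n/(n+B)}\Big).$$
*If $B/n\to\infty$ and $B=o(2^{n/3})$, they satisfy $S_B(f)=(1+o(1))\sqrt{2^{n+1}/B}$.*

Thus, on a typical function, delays save more than a constant factor exactly when $B/n$ is unbounded. We can also state the separation in terms of the size of the network. It persists if the threshold circuit is only required to approximate.

**Corollary 6** *Fix $0<\epsilon\le1/2$. For every large $s$ there is a network of at most $s$ spiking neurons, with $O(\log s)$ inputs, weights $\pm1$ and precision $O(s)$, that has the following property. Every threshold circuit agreeing with it on at least a fraction $1/2+\epsilon$ of the inputs has $\Omega(s^{3/2}/\sqrt{\log s})$ gates, whatever its depth and weights.*

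**Proof.** Let $n$ be maximal with $2\cdot2^{n/3}\le s$, so that $N=\Theta(s^3)$. By Theorem 2(a), every function on $n$ variables has a network of the required kind. By Lemma 3(b) with $B=0$, circuits of at most $c\sqrt{N/n}$ threshold gates compute $2^{O(c^2N)}$ functions. By Hoeffding's inequality, each of these agrees with a random function on a fraction $1/2+\epsilon$ of the inputs with probability at most $e^{-2\epsilon^2N}$. For small $c=c(\epsilon)$, the union bound completes the proof. □

## 4 On conjunctions of spiking neurons

Schmitt [13] measures the power of a spiking neuron by its threshold number, the number of threshold gates needed in a disjunction. Zuev and Lipkin [16] proved that almost all functions have threshold number $\Omega(2^n/n)$. By complementation, the same bound holds for conjunctions of threshold gates. We show that conjunctions of spiking neurons beat this bound, even with small parameters.

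A *clocked neuron* is a single spiking neuron that receives the $n$ inputs and any number of reference inputs, each with its own weight and delay. Its *silent set* is the set of $x\in\{0,1\}^n$ on which it does not fire. Let $C(f)$ be the least number of clocked neurons whose outputs have the Boolean conjunction $f$. Equivalently, $C(f)$ is the least number of silent sets whose union is $G=f^{-1}(0)$.

A *fat matching* is a union of vertex-disjoint complete bipartite graphs. Coverings of graphs by fat matchings were studied by Pudlák and Rödl [12]. The next lemma shows that a single neuron can represent one.

**Lemma 7** *Let $v\in\{0,1\}^n$, and let $I_1,\dots,I_d,J_1,\dots,J_d$ be disjoint non-empty sets of variables. There is a clocked neuron whose silent set consists exactly of*

- *the point $v$,*
- *the points $v+e_i$ with $i$ in one of these sets, and*
- *the points $v+e_i+e_j$ with $(i,j)\in I_g\times J_g$ for some $g$.*

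*It has $O(n)$ reference inputs, integer weights of size $O(n^3)$, and precision $O(\log n)$.*

**Proof.** Put $a_i=d+g$ for $i\in I_g\cup J_g$, and $a_i=5d$ for all other variables. Give input $i$ the weight $a_i$ if $v_i=0$, and $-a_i$ if $v_i=1$. Call a variable *active* during the interval that its pulse would occupy. Flipping bit $i$ of $v$ then raises the potential by $a_i$ while $i$ is active.

Let $D=2d$. Give the groups $I_d,\dots,I_1,J_1,\dots,J_d$, in this order, the delays $0,1/D,\dots,(D-1)/D$. Give the other variables delay 0. During $[0,2)$, the active groups run first through the prefixes of this sequence and then through its suffixes.

We define a *slack* at each time in $[0,2)$. If no $I$-group or no $J$-group is active, the slack is $2d$. Otherwise all groups of one kind are active, together with the groups $1,\dots,g$ of the other kind, and the slack is $2d+2g$.

Take threshold 1. We use reference inputs to make the potential on input $v$ equal to minus the slack throughout $[0,2)$. This requires an integer contribution $\phi_b=O(n^2)$ on $[b/D,(b+1)/D)$ for each $0\le b<2D$. It is supplied by reference inputs with delays $b/D$ and weights $r_b=\phi_b-\phi_{b-1}+r_{b-D}$, where terms with negative indices are zero. One more reference input, with delay 2 and weight $-\sum_b|r_b|$, prevents firing from time 2 on.

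The neuron is now silent if and only if, at every time in $[0,2)$, the sum of the $a_i$ over the active flipped variables is at most the slack. We check the cases.

- A variable outside all groups exceeds every slack.
- A single variable in a group exceeds none.
- Two variables from $I$-groups exceed the slack $2d$ when exactly the $I$-groups are active. The same holds for $J$-groups. This also excludes three or more flips.
- For $i\in I_g$ and $j\in J_h$, the least slack while both are active is $2d+2\min(g,h)$. We have $a_i+a_j=2d+g+h$, so the neuron is silent exactly when $g=h$. □

**Lemma 8** *Let a bipartite graph have at most $n$ vertices on each side and $m=\rho n^2$ edges. It contains a fat matching with at least $\sqrt m$ edges. If $\rho\ge(\log n)^{-3}$, it contains one with $\Omega(\sqrt m\,\log n/\log(2/\rho))$ edges.*

**Proof.** One side has at least $\sqrt m$ non-isolated vertices. Choosing one edge at each of them gives a disjoint union of stars. This proves the first claim.

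For the second claim, note that at most $\sqrt m$ right vertices have degree greater than $\sqrt m$. The edges at these vertices form a graph whose left degrees are at most $\sqrt m$. The other edges form a graph whose right degrees are at most $\sqrt m$. Exchanging the sides if necessary, we obtain a subgraph with at least $m/2$ edges and all right degrees at most $\sqrt m$.

Put $b=\lfloor\log n/(2\log(8/\rho))\rfloor$. As long as $m/4$ edges remain, we apply the counting argument of [6]. Pad both sides to $n$ vertices with isolated vertices. By convexity, some $b$ left vertices have at least
$$n\binom{\rho n/4}{b}\Big/\binom nb\ \ge\ n(\rho/8)^b\ \ge\ \sqrt n$$
common neighbours. Add these $b$ vertices and $\beta=\lceil\sqrt n\rceil$ of their common neighbours to the fat matching, and delete them from the graph. This gains $b\beta$ edges and destroys at most $bn+\beta\sqrt m\le2\beta\sqrt m$. When the process stops, at least $m/4$ edges have been destroyed. So at least $b\sqrt m/8$ have been gained. □

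**Theorem 9** *Almost all $f$ satisfy $C(f)=O(2^n/(n\log n))$. The neurons can be chosen with $O(n)$ reference inputs, integer weights of size $O(n^3)$, and precision $O(\log n)$.*

**Proof.** Split the variables into a left half and a right half. Call a point $u$ *rich* if at least $n^2/100$ pairs $(i,j)$, with $i$ left and $j$ right, satisfy
$$u+e_i,\quad u+e_j,\quad u+e_i+e_j\ \in\ G .$$
By Chernoff's bound, except with probability $e^{-\Omega(n)}$, each half contains at least $n/5$ indices $i$ with $u+e_i\in G$, and at least a quarter of the resulting pairs qualify. Hence, for almost all $f$, at most $N/n^2$ points are not rich. We cover each such point of $G$ by a threshold gate that is silent only at that point.

We cover the rich points of $G$ greedily. Suppose that a set $U$ of $\mu N>0$ of them is still uncovered. For each $v\in\{0,1\}^n$, form the bipartite graph of those pairs $(i,j)$ with
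$$v,\ v+e_i,\ v+e_j\in G\qquad\text{and}\qquad v+e_i+e_j\in U .$$
These $N$ graphs have at least $\mu Nn^2/100$ edges in total, so one of them has at least $\mu n^2/100$. By Lemmas 7 and 8, some silent set contained in $G$ covers $\Omega(\sqrt\mu\,n)$ points of $U$. If $\mu\ge(\log n)^{-2}$, some such set covers $\Omega(\sqrt\mu\,n\log n/\log(2/\mu))$ points.

Consider the steps during which $2^{-h-1}<\mu\le2^{-h}$. If $2^{-h-1}\ge(\log n)^{-2}$, their number is at most
$$1+O\big((h+1)2^{-h/2}N/(n\log n)\big).$$
For the other values of $h$ it is at most $1+O(2^{-h/2}N/n)$. Summing over $0\le h\le n$ gives $O(N/(n\log n))$. □

For the lower bound we show that small silent sets are scarce. The *centre* of a clocked neuron is the point $v$ with $v_i=1$ exactly when $w_i<0$. We identify an input with the set $y$ of positions where it differs from $v$, and write $a(y)=\sum_{i\in y}|w_i|$.

The endpoints of the $n$ input pulses cut time into at most $2n+1$ intervals. Let $A_t$ be the set of variables active in the $t$-th interval. Let $\sigma_t$ be the threshold minus the largest potential in that interval on input $v$. Then
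$$y\text{ is silent}\iff a(y\cap A_t)<\sigma_t\ \text{ for all }t. \tag{3}$$
In particular, every subset of a silent $y$ is silent. The next proof applies Chow's argument for threshold gates [3] to one level at a time.

**Lemma 10** *For a given centre, the number of non-empty silent sets that have at most $z$ members, all of cardinality less than $k$, is at most*
$$2^{O(n\log n)}\binom{kz+3n+1}{3n+1}^{k}.$$

**Proof.** Fix the sequence of the sets $A_t$, and an ordering of the indices $t$ by non-decreasing $\sigma_t$. There are $2^{O(n\log n)}$ choices. Suppose that the silent $y$ of cardinality less than $i$ are known, where $1\le i<k$. Call a set $y$ of cardinality $i$ a *candidate* if all its proper subsets are silent. Only candidates can be silent.

If a candidate $y$ violates (3) at $t$, then $y\cap A_t$ is not silent, and hence $y\subseteq A_t$. So a candidate contained in no $A_t$ is silent. For each other candidate, let $t(y)$ be the first index in our ordering with $y\subseteq A_t$. Let $\varphi(y)$ be the indicator vector of $y$ followed by the indicator vector of $t(y)$. This vector has at most $3n+1$ coordinates. The candidate is silent if and only if $a(y)-\sigma_{t(y)}<0$, and the left side is a linear function $\lambda$ of $\varphi(y)$.

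We claim that the set $Y$ of these candidates that are silent is determined by $\sum_{y\in Y}\varphi(y)$. Suppose that another neuron, with the same data so far, gives a set $Y'$ with the same sum. Then
$$\sum_{y\in Y\setminus Y'}\varphi(y)=\sum_{y\in Y'\setminus Y}\varphi(y).$$
The function $\lambda$ of the first neuron is non-negative on the right side. It is negative on the left side unless $Y\subseteq Y'$. Hence $Y\subseteq Y'$, and by symmetry $Y=Y'$.

The sum is a vector of non-negative integers whose entries add up to at most $(i+1)z\le kz$. There are at most $\binom{kz+3n+1}{3n+1}$ such vectors for each $i$. □

**Theorem 11** *Almost all $f$ satisfy $C(f)=\Omega(2^n/(n\log n))$, with no restriction on weights, delays or the number of reference inputs.*

**Proof.** If a silent set contained in $G$ has a member $y$, then $G$ contains a subcube of dimension $|y|$ through the centre. The probability that $G$ contains any subcube of dimension $\lceil2\log n\rceil$ is at most $3^n2^{-n^2}$. So we may assume that every silent set in $G$ lies within distance $2\log n$ of its centre.

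Put $k=\lceil4\log\log n\rceil$. Call a point *exceptional* if it lies in a $k$-dimensional subcube contained in $G$. This happens with probability at most $n^k2^{-\log^4n}$. The expected number of points within distance $2\log n$ of an exceptional point is therefore at most
$$N\,(n+1)^{2\log n}\,n^k\,2^{-\log^4n}=o(N).$$
Thus, for almost all $f$, the silent sets in $G$ with exceptional centres together cover only $o(N)$ points.

All members of any other silent set in $G$ have cardinality less than $k$. By Lemma 10, and allowing for the $2^n$ centres, the logarithm of the number of such silent sets with exactly $z\ge n$ members is
$$O(n\log n)+O\big(nk\log(kz/n)\big).$$
This is at most $z/2$ whenever $z\ge C_0n\log n$, for a suitable constant $C_0$. Each of these sets lies in $G$ with probability $2^{-z}$. Summing over $z$, we find that for almost all $f$, every silent set in $G$ with a non-exceptional centre has fewer than $C_0n\log n$ members. These sets must cover $(1/2-o(1))N$ points. □

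**Corollary 12** *Almost all Boolean functions satisfy $C(f)=\Theta(2^n/(n\log n))$. For almost all functions, a smallest conjunction of threshold gates is larger than this by a factor $\Omega(\log n)$.*

## 5 Conclusions

We have determined, up to constant factors, how many spiking neurons with rectangular pulses a typical Boolean function needs in a feedforward network of any given precision, and in a conjunction. The results support the view of [10, 13] that a delay is a more valuable parameter than a weight. On $n$ Boolean inputs, a weight in a threshold circuit carries only $O(n)$ useful bits on average, however precisely it is set. In the range $n\ll B\ll2^{n/3}$, by contrast, nearly every bit of nearly every delay can store a value of the function.

The saving has a price. The network of size $\Theta(2^{n/3})$ is deep, and Theorem 4 shows that its high precision cannot be avoided. It marks the limit of what the model can do, and is not a proposal for biological or electronic hardware. The saving in Section 4 is smaller, but it needs only one layer and logarithmic precision.

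We have not determined the leading constant for unrestricted delays. The construction extracts one bit per neuron, while the lower bound permits $\log3$ bits, and this accounts for the entire gap between $1.817\ldots$ and $1.558\ldots$. It also remains open whether the exponent $3/2$ in Corollary 6 can be raised. By Lemma 3(a), comparing the numbers of functions computed cannot achieve this.
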